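# Normalization as a Thermostat: A Tracker's Surrogate Gradient Can Lock the Effective Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch normalization (BN) is the gain-one member of a family of normalizers that track their statistics across batches. Recent work bounds the distance from a Kalman-tuned member to BN, and trains that member by evaluating BN's gradient formula at the tracked state. We show that closeness to BN cannot be extended from the statistics to the training dynamics. Our setting is teacher–student regression with Gaussian inputs, one normalized layer without a variance stabilizer, a smooth head and a large batch size $B$.

First, at any gain $\alpha\in(0,1)$ the surrogate gradient shrinks the weights on average near a good fit. Second, we solve the resulting dynamics over polynomial horizons for one channel with a known link and noisy labels, started at the optimum. After a burn-in, the shrinkage cancels any slow decay of the learning rate, and the effective learning rate locks at an explicit constant. The excess risk after exact recalibration then averages $\frac{\alpha(1-\alpha)}{2-\alpha}\frac{\mathcal I}{B}$ to leading order, where $\mathcal I$ depends only on the link. Third, at any width and under any deterministic, nonincreasing, non-summable schedule, SGD almost surely fails to converge to a good fit with vanishing relative steps. The last two results also cover a slowly adapting Kalman gain. In linear regression with small Robbins–Monro steps, BN converges with high probability, and so does a fixed-gain tracker whose backward pass is an exact projection.

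## 1 Introduction

Much of the theory of batch normalization (Ioffe & Szegedy, 2015) rests on scale invariance. The gradient of a normalized channel is orthogonal to its weight vector $w$, and the direction of $w$ moves at the effective learning rate $\eta/\|w\|^2$. Plain gradient steps can only lengthen $w$, so lowering $\eta$ lowers the effective rate (Arora et al., 2019).

Many variants of BN normalize with running statistics (Ioffe, 2017; Chiley et al., 2019; Yan et al., 2020). Anonymous (2027) places BN at the deadbeat corner $\alpha=1$ of a family of trackers and sets the gain by a Kalman rule. That work proves that, when the mean is tracked, the log-scale stays within a distance of BN's that is set by the assumed noise. Its layer, GFN-2, uses BN's backward formula as a surrogate gradient, and its accuracy deficit on ResNet-20 disappears when the stored statistics are recalibrated.

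That analysis leaves out feedback on the weights. The natural improvement would be a theorem that a tracker close to BN also trains like BN, at least once the learning rate is small and the final statistics are recalibrated.

This paper rules out such a theorem in general. We use Gaussian teacher–student problems with one normalized layer and large batches, and we argue in three steps.

(i) The surrogate is not orthogonal to $w$. Near a good fit, its radial component has a positive mean proportional to $a(\alpha)/B$, where
$$a(\alpha)=\frac{\alpha(1-\alpha)}{2-\alpha}$$
(Section 2).

(ii) For one channel with a known link, noisy labels and a slowly decaying schedule, we compute the equilibrium between this inward drift and the outward push of gradient noise. Its leading-order excess risk does not depend on the learning rate, the dimension or the label noise (Theorem 3).

(iii) For any width and any smooth head, the drift prevents SGD with non-summable, nonincreasing rates from settling at a good fit, with or without momentum and weight decay (Theorem 4).

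The tracker thus acts as a thermostat: when the schedule cools the optimizer, the weights shrink until the effective rate is restored. In linear regression, changing only the backward pass removes the effect (Proposition 5).

## 2 The symmetry the surrogate breaks

**The problem.** Inputs are $x\sim N(0,I_d)$. Channel $j\le W$ computes $z_j=w_j^\top x$ and emits $\hat z_j=(z_j-\mu_j)e^{s_j}$. A head $F(\hat z;\psi)$, which includes any affine map and any later per-example layers, produces a scalar. Put $u_j=w_j/\|w_j\|$ and $\theta=(u_1,\dots,u_W,\psi)$. With exact population statistics the network computes
$$f_\theta(x)=F(u_1^\top x,\dots,u_W^\top x;\psi).$$
We assume throughout:

- **(A1)** $F$ is smooth. It and each of its derivatives grow at most polynomially in $\hat z$, uniformly over bounded sets of $\psi$.
- **(A2)** Labels are $y=f_*(x)+\sigma\varepsilon$, where $f_*$ is a nonconstant function of the form $f_\theta$ and $\varepsilon$ is an independent standard Gaussian.

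Each step draws $B$ fresh examples, and bars denote batch means. The loss is $\mathcal L=\frac12\overline{(F-y)^2}$. We measure the excess risk $\mathcal R(\theta)=\mathbb E(f_\theta-f_*)^2$, which already credits the network with perfect recalibration.

**The tracker.** Each channel updates its state before using it:
$$\mu_t=(1-\alpha_t)\mu_{t-1}+\alpha_t\bar z,\qquad s_t=(1-\alpha_t)s_{t-1}-\tfrac{\alpha_t}{2}\log\overline{(z-\mu_t)^2}.\tag{1}$$
With $g=(F-y)\,\partial F/\partial\hat z$, the channel's surrogate weight gradient is
$$\nabla=e^{s}\,\overline{\big(g-\bar g-\hat z\,\overline{g\hat z}\big)\,x}.\tag{2}$$
The gain is either fixed or Kalman-tuned:
$$\alpha_t=\max\{\alpha_{\min},\,1-r/S_t\},\qquad S_t=(1-\beta)S_{t-1}+\beta\nu_t^2 .\tag{3}$$
Here $\alpha_{\min}\in(0,1)$, and $\nu_t^2$ is the channel average of $\big(s_{t-1}+\frac12\log\overline{(z-\mu_{t-1})^2}\big)^2$. The true observation noise is about $1/(2B)$, so we write the assumed noise as $r=1/(2\kappa B)$. Equations (1)–(3) are GFN-2 with assumed noise $r$ and with the variance stabilizer set to zero. For a fixed gain $\alpha$ we put $\beta=0$ and $\alpha_{\min}=\alpha$.

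We measure each channel in a unit $\omega>0$, by default $\|w\|$:
$$\zeta=z/\omega,\qquad p=\mu/\omega,\qquad \ell=s+\log\omega,\qquad \hat z=(\zeta-p)e^\ell .$$

**Lemma 1 (The radial gradient).** For every channel and every batch,
$$\langle w,\nabla\rangle=(\bar\zeta-p)\,\partial_p\mathcal L+\Big(1-e^{2\ell}\big(\overline{\zeta^2}-p\bar\zeta\big)\Big)\,\partial_\ell\mathcal L .$$

*Proof.* We have $\partial_p\mathcal L=-e^\ell\bar g$ and $\partial_\ell\mathcal L=\overline{g\hat z}$. Take the inner product of (2) with $w$ and substitute
$$e^\ell\,\overline{(g-\bar g)\zeta}=\overline{g\hat z}-e^\ell\bar g(\bar\zeta-p),\qquad e^\ell\,\overline{\hat z\zeta}=e^{2\ell}\big(\overline{\zeta^2}-p\bar\zeta\big).\qquad\square$$

At the deadbeat corner both coefficients vanish. Elsewhere they measure the part of the batch fluctuation that the tracker ignored, while the derivatives of $\mathcal L$ respond to the part it absorbed. Both parts come from the same batch, so they are correlated.

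To compute the correlation, write $A=\sum_j\langle w_j,\nabla_j\rangle$ and collect the states in $\chi=(p_j,\ell_j)_j$. Population statistics correspond to $\chi=0$. Define
$$\xi=\big(\bar\zeta_j,\ \tfrac12(1-\overline{\zeta_j^2})\big)_j,\qquad \dot f=(-\partial_jF,\ \zeta_j\partial_jF)_j,\qquad K=\mathbb E\,\dot f\dot f^\top ,$$
where $\dot f$ is the gradient of the output in $\chi$ at $0$. Let $D$ be diagonal, with $1$ on the $p$ entries and $2$ on the $\ell$ entries.

To leading order, one tracker step is $\chi'=(1-\alpha)\chi+\alpha\xi$. At an exact fit the leading term of $A$, label noise aside, is $(\xi-\chi')^\top DK\chi'$. Appendix A controls the remainders.

**Lemma 2 (Mean drift).** Fix $\theta$, $\chi$ and $\alpha\in(0,1]$. Let $\chi'=(1-\alpha)\chi+\alpha\xi$, $V(\chi)=\chi^\top DK\chi$ and $c(\alpha)=\frac{(1-\alpha)^2}{\alpha(2-\alpha)}$. Then
$$\mathbb E\big[(\xi-\chi')^\top DK\chi'\big]=\frac{a(\alpha)\,\mathcal I(\theta)}{B}+c(\alpha)\,\mathbb E\big[V(\chi')-V(\chi)\big],$$
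where
$$\mathcal I(\theta)=\mathbb E\|\nabla_xf_\theta\|^2+\mathbb E\Big\|\sum_j\zeta_j\,\partial_jF\;u_ju_j^\top\Big\|_{\rm F}^2\ \ge\ \operatorname{Var}f_\theta .$$

*Proof.* The vector $\sqrt B\,\xi$ is centered. Its covariance has $pp$ block $(u_j^\top u_{j'})$, $\ell\ell$ block $\big(\frac12(u_j^\top u_{j'})^2\big)$, and zero cross block. Hence $\mathbb EV(\xi)=\mathcal I/B$.

Since $\xi-\chi'=(1-\alpha)(\xi-\chi)$, the left side equals $\alpha(1-\alpha)\mathcal I/B-(1-\alpha)^2V(\chi)$. Also $\mathbb E[V(\chi')-V(\chi)]=\alpha^2\mathcal I/B-\alpha(2-\alpha)V(\chi)$. Eliminating $V(\chi)$ gives the identity. The lower bound is the Gaussian Poincaré inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$. □

The term in $V$ telescopes along a run. What remains removes about $2\eta\,a(\alpha)\mathcal I/B$ from the squared weight norm at each step. Gradient noise adds to the norm only at order $\eta^2$, so a smaller learning rate favors the drift.

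## 3 Step size, risk, and the gain

We first solve the closed loop for one channel, then show that the obstruction persists at any width. Proofs are in Appendix A.

**One channel.** Let $W=1$, $d\ge2$ and $\sigma>0$. Freeze the head at the teacher's link, so that $y=F(u_*^\top x)+\sigma\varepsilon$. For a standard Gaussian $\zeta$, put
$$J=\mathbb EF'(\zeta)^2,\qquad \mathcal I=\mathbb E\big[(1+\zeta^2)F'(\zeta)^2\big],\qquad \Sigma=(d-1)\sigma^2 .$$

**Theorem 3 (The thermostat).** Use either a fixed gain $\alpha\in(0,1)$, or the gain (3) with
$$\kappa>1,\qquad \alpha:=\frac{2\kappa-2}{2\kappa-1}\ge\alpha_{\min},\qquad \beta\le\frac1B,\qquad S_0=(2\kappa-1)r.$$
Start at the optimum with exact statistics: $w_1=\|w_1\|u_*$, $\mu_0=0$ and $s_0=-\log\|w_1\|$. Run $w_{t+1}=w_t-\eta_t\nabla_t$ with deterministic positive rates satisfying
$$\eta_1\le\|w_1\|^2/J,\qquad 1-B^{-6/5}\le\eta_{t+1}/\eta_t\le1 .$$
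Fix $N\ge1$. For all large $B$, with probability at least $1-B^{-N}$, every $t\le B^N$ with $\sum_{i<t}\eta_i\ge B^{5/4}\|w_1\|^2$ satisfies
$$\frac{\eta_t}{\|w_t\|^2}=\frac2J\cdot\frac{a(\alpha)\mathcal I}{a(\alpha)\mathcal I+\Sigma}+O(B^{-1/5}),\tag{4}$$
$$\frac1B\sum_{i=t}^{t+B-1}\mathcal R(\theta_i)=\frac{a(\alpha)\,\mathcal I}{B}\,\big(1+O(B^{-1/5})\big).\tag{5}$$
The threshold on $B$ and the implied constants do not depend on the schedule or on $\|w_1\|$.

Within this class, the schedule decides when the equilibrium is reached but has no leading-order effect on where it lies. Cleaner labels do not help either. As $\Sigma$ decreases, the rate (4) rises toward the stability limit $2/J$ by just enough to preserve (5). For linear regression $\mathcal I=2$, and the floor is largest at $\alpha=2-\sqrt2$.

The Kalman case has a simple form. The value $(2\kappa-2)/(2\kappa-1)$ is the resting gain of Anonymous (2027, Proposition 9). There $a(\alpha)=\alpha/(2\kappa)$, so the floor (5) is
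$$\alpha\,r\,\mathcal I .$$
The noise that the filter assumes in the statistics reappears as error in the weights, where recalibration cannot remove it.

**Any width.** We now drop the restrictions on the start, the horizon and the speed of decay. Say that a run *settles at* $\theta$ if $\theta_t\to\theta$ and $\|w_{j,t+1}\|/\|w_{j,t}\|\to1$ for every $j$. The norms themselves may tend to zero or infinity. We train with momentum $\tau$ and weight decay $\lambda$:
$$P_t=\tau P_{t-1}+\nabla_t+\lambda w_t,\qquad w_{t+1}=w_t-\eta_tP_t .$$
The head parameters $\psi_t$ may be any function of the batches before step $t$.

**Theorem 4 (No settling at a good fit).** Fix a problem satisfying (A1)–(A2), with any width and any $\sigma\ge0$. Fix an open ball $\Psi$ of head parameters and $\tau\in[0,1)$. Use a fixed gain $\alpha\in(0,1)$, or the gain (3) with any fixed $\kappa>0$ and $\alpha_{\min}$. There are $c_0>0$ and $B_0$ such that the following holds whenever $B\ge B_0$ and $\beta\le c_0$.

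For every initial state, every $\lambda\ge0$, and every deterministic nonincreasing schedule with $\sum_t\eta_t=\infty$, the probability is zero that the run settles at some $\theta$ with
$$\psi\in\Psi\qquad\text{and}\qquad \mathcal R(\theta)<\frac{c_0}{1+\beta^2B}.$$

For a fixed gain, the excluded set does not shrink with $B$. The reason is that a settling run would keep losing squared norm at a rate of order $\eta_t/B$. These losses have infinite sum, and the squared norm cannot become negative.

## 4 A backward pass that settles

Let $\Pi$ be the orthogonal projection of $\mathbb R^B$ onto the complement of the constant vector and the batch vector $z$. Replace (2) by
$$\nabla=e^s\,\overline{(\Pi g)\,x}.\tag{6}$$
This is the backward pass of Batch Renormalization (Ioffe, 2017), applied to the tracker (1). At $\alpha=1$ both (2) and (6) are BN's gradient.

**Proposition 5 (BN and the projected tracker settle).** Let $W=1$, $F(\hat z)=\hat z$ and $B\ge8$. Run plain SGD with (6), any fixed gain $\alpha\in(0,1]$, and deterministic rates with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Suppose $\langle w_1,u_*\rangle>0$ and $s_0\le-\log\|w_1\|$. Then the run settles at $u_*$ with probability at least
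$$1-C\sum_t\eta_t^2\big/\langle w_1,u_*\rangle^4,$$
where $C$ depends only on $d$ and $\sigma$.

For a direct comparison, take linear regression with the start of Theorem 3 and the schedule $\eta_t=\|w_1\|^2B^{-2}(1+t/B^2)^{-3/4}$. BN and the projected tracker settle at the teacher with probability $1-O(B^{-2})$. With the surrogate, a fixed gain below one and large $B$, that probability is zero. With high probability, (4) and (5) then hold from step $B^7$ to any prescribed polynomial horizon.

## 5 Related work

**Backward passes for running statistics.** Ioffe & Szegedy (2015) observed that leaving the statistics out of the gradient can make parameters grow without bound. Batch Renormalization restores orthogonality on each batch (Ioffe, 2017). Online Normalization controls the accumulated violation of orthogonality (Chiley et al., 2019), and Yan et al. (2020) average the backward statistics. The importance of orthogonality and the remedy (6) are due to this line of work. Our contribution is the sign and size of the violation that batch noise causes in (2), and the equilibrium it produces. Ma & Klabjan (2024) prove convergence for running statistics with full-batch gradients and summable gains, where this noise is absent.

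**Effective learning rates.** BN's tolerance to the learning rate is analyzed by Arora et al. (2019) and Cai et al. (2019). With weight decay, normalized networks reach an equilibrium whose angular step is of order $\sqrt{\eta\lambda}$ (van Laarhoven, 2017; Chiley et al., 2019; Li et al., 2020; Wan et al., 2021). Norms shrunk by weight decay can also cause loss spikes (Lobacheva et al., 2021; Li et al., 2026). That equilibrium needs weight decay and cools as $\eta\to0$, whereas (4) needs none and does not cool. Balancing drift against gradient noise follows the fluctuation–dissipation view of SGD (Yaida, 2019). The telescoping term in Lemma 2 is an instance of the Poisson-equation method of stochastic approximation (Benveniste et al., 1990).

## 6 Limitations and conclusion

**Limitations.** We treat one batch-coupled layer, Gaussian inputs, squared loss and smooth heads. The required batch size depends on the problem and on the gain. We do not show that the default $\beta=0.05$ meets our smallness conditions. Theorem 4 needs a zero variance stabilizer, while Theorem 3 tolerates a small one (Appendix A.2). Iterate averaging and abrupt final cooldowns are not covered.

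We report no experiments. The floor is small when $\kappa$ is large and the burn-in is long, so our results are compatible with the ResNet-20 measurements of Anonymous (2027). We do not claim to explain the divergences reported there.

**Conclusion.** A bound on the distance between a tracker and BN does not guarantee that the two train alike. In the problems studied here, the surrogate gradient turns a small mismatch in the statistics into a steady loss of weight norm. For one channel, the gain then sets the effective learning rate and the final risk in place of the schedule.

## A Proofs

### A.1 Two tools

For martingale differences $X_i$ and $q\ge2$, the inequalities of Burkholder (1973) and Minkowski give
$$\Big\|\sum X_i\Big\|_q\le C_q\Big(\sum\|X_i\|_q^2\Big)^{1/2}.\tag{7}$$

For the gain (3), put $\tilde S=\max\{S,\,r/(1-\alpha_{\min})\}$, so that $\alpha_t=1-r/\tilde S_t$. Then
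$$|\alpha_t-\alpha_{t-1}|\le\frac{|S_t-S_{t-1}|}{\tilde S_{t-1}}\le\beta\,(1+\nu_t^2/r).\tag{8}$$

### A.2 Proof of Theorem 3

Put $\delta=B^{-2/5}$, $\gamma=B\delta^3=B^{-1/5}$, $T=B^N+B$ and $a=a(\alpha)$. Write $w=\omega(u_*+\phi)$ with $\phi\perp u_*$, and use this $\omega$ as the unit in Lemma 1. Define
$$k_t=\frac{J\eta_t}{\omega_t^2},\qquad k_*=\frac{2a\mathcal I}{a\mathcal I+\Sigma},\qquad\text{so that}\qquad \frac{k_*\Sigma}{2-k_*}=a\mathcal I .$$
Fix $\bar k$ strictly between $\max\{1,k_*\}$ and $2$, and let $C_1=2/(J(2-\bar k))$. Let $\chi_t^-$ and $\chi_t$ be the state before and after batch $t$, both in the unit $\omega_t$. Call a time *regular* if
$$\omega_t>0,\qquad |\phi_t|\le C_1\delta,\qquad |\chi_t^-|\le2\delta,\qquad k_t\le\bar k .$$
Time 1 is regular. Steps 1–3 concern times before the first irregular one, and Step 4 shows that none occurs up to $T$.

**Step 1: expansion of one update.** Let $x_\perp$ be the part of $x$ orthogonal to $u_*$. As functions of $(\phi,\chi)$, the quantities
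$$\bar\zeta,\quad\overline{\zeta^2},\quad\nabla_\chi\mathcal L,\quad\overline{gx_\perp},\quad\overline{x_\perp},\quad\overline{\hat zx_\perp}$$
are averages of i.i.d. smooth functions with polynomial envelopes. Apply (7) and Markov's inequality with $q$ large. With probability $1-O(B^{-N-1})$, in all $T$ batches their values and first derivatives at the origin lie within $\delta/2$ of their means, and their second derivatives on the unit ball are bounded by a constant. We work on this event.

Compute $\xi_t$, $\dot f$ and $K$ at the teacher, and set
$$\tilde\chi_t=(1-\alpha_{t-1})\chi_t^-+\alpha_{t-1}\xi_t,\qquad n_t=\sigma\,\overline{\varepsilon F'(u_*^\top x)x_\perp},\qquad n_t'=\sigma\,\overline{\varepsilon\dot f}.$$
Then $|\xi_t|\le\delta$ and $|n_t|\le\delta/2$. Unconditionally, $\mathbb E|n_t|^2=J\Sigma/B$.

Taylor expansion gives $\nu_t^2=(\ell_t^--\xi_{t,\ell})^2+O(\delta^3)$, so $\alpha_t-\alpha_{t-1}=O(\delta^2)$ by (8). Put $G=\omega\nabla$. The cross terms between $\phi$ and $\chi$ have mean zero, because $x_\perp$ is centered and independent of $u_*^\top x$. Hence
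$$\chi_t=\tilde\chi_t+O(\delta^2),\qquad \nabla_\chi\mathcal L=K\tilde\chi_t-n_t'+O(\delta^2),\qquad G_\perp=J\phi_t-n_t+O(\delta^2).$$
In the last equation, each subtracted term of (2) is a product of two $O(\delta)$ factors. Lemma 1 now gives
$$A_t=(\xi_t-\tilde\chi_t)^\top D(K\tilde\chi_t-n_t')+O(\delta^3).\tag{9}$$

The component of $G$ along $u_*$ is $A_t-\phi_t^\top G_\perp=O(\delta^2)$. Therefore $\omega_{t+1}/\omega_t=1+O(k_t\delta^2)$, and
$$\chi_{t+1}^-=\tilde\chi_t+O(\delta^2),\qquad \phi_{t+1}=(1-k_t)\phi_t+\tfrac{k_t}J\big(n_t+O(\delta^2)\big).$$
We have $|\tilde\chi_t|\le(2-\alpha_{\min})\delta$, and $|1-k|C_1+k/J\le C_1$ for $0<k\le\bar k$. So the first three regularity conditions hold at time $t+1$. Writing $\Delta$ for the forward difference, we also obtain
$$\Delta\omega^2=2\eta\big(J|\phi|^2-\phi^\top n-A+O(\delta^3)\big),\tag{10}$$
$$\Delta|\phi|^2=\tfrac kJ\big(-(2-k)J|\phi|^2+2(1-k)\phi^\top n+k|n|^2/J+O(\delta^3)\big).\tag{11}$$

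**Step 2: fluctuations.** Call a sequence $X_t$ *negligible* if $|\sum_{t\in I}X_t|\le C\delta^3(|I|+B)$ on every interval $I\subset[1,T]$ before the first irregular time. For positive monotone weights $\lambda_t$, summing over their level sets then gives
$$\Big|\sum_I\lambda_tX_t\Big|\le C\delta^3\Big(\sum_I\lambda_t+B\max_I\lambda_t\Big).\tag{12}$$

Terms of size $O(\delta^3)$ are negligible, and so are increments of an $O(\delta^2)$ sequence. A martingale difference sequence whose $L^q$ norms are $O(B^{-9/10})$ for every $q$ is negligible with probability $1-O(B^{-N-1})$. This follows from (7) and a union bound over intervals, since $\delta^3(|I|+B)\ge2\sqrt{|I|}\,B^{-7/10}$.

We apply this fact to finitely many sequences, each multiplied by the predictable indicator that $t$ is regular. It shows that $k^i\phi^\top n$ and $k^i(|n|^2-J\Sigma/B)$ are negligible for $i=0,1,2$. By (9) and Lemma 2, the sequence $A_t-a(\alpha_{t-1})\mathcal I/B$ is the sum of such a martingale difference, the increment of $c(\alpha_{t-1})V(\chi_t^-)$, and an $O(\delta^3)$ term. It is therefore negligible.

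**Step 3: the Kalman gain.** Conditionally on the past, the expression
$$(\ell_t^--\xi_{t,\ell})^2+\frac{\tilde\ell_t^{\,2}-(\ell_t^-)^2}{\alpha_{t-1}(2-\alpha_{t-1})}$$
has mean $H(S_{t-1}):=1/(B(2-\alpha_{t-1}))$. As in Step 2, $\nu_t^2-H(S_{t-1})$ is negligible.

With $S_*=(2\kappa-1)r$, direct substitution gives
$$H(S)-S_*=\frac{r}{\tilde S+r}\,(\tilde S-S_*),\qquad\text{so}\qquad |H(S)-S_*|\le\tfrac12|S-S_*|.$$
Unroll (3) and apply (12) with weights $\beta(1-\beta)^{t-i}$. Since $S_0=S_*$ and $\beta B\le1$,
$$\max_t|S_t-S_*|\le\tfrac12\max_t|S_t-S_*|+O(\delta^3).$$
Thus $\alpha_t=\alpha+O(\gamma)$. For either gain rule, $A_t-a\mathcal I/B$ is negligible.

**Step 4: the restoring force.** Define
$$Y=\omega^2\Big(1+\frac{2|\phi|^2}{2-k_*}\Big).$$
Then $k=(1+O(\delta^2))J\eta/Y$, and $\eta\le CY$. Combining (10), (11) and the definition of $k_*$ gives
$$\Delta Y=2\eta\left[\frac{k-k_*}{2-k_*}\Big(J|\phi|^2+\frac\Sigma B\Big)+X\right]$$
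with $X$ negligible.

Consider the band $|k-k_*|\le\Gamma\gamma$. If $\pm(k_i-k_*)>\Gamma\gamma$ for all $i\in[t_0,t)$, then (12) gives
$$\pm(Y_t-Y_{t_0})\ge(\Gamma\Sigma-C)\,\delta^3\sum_{t_0\le i<t}\eta_i-C\gamma\eta_{t_0},\tag{13}$$
where $C$ does not depend on $\Gamma$. Choose $\Gamma$ so that $\Gamma\Sigma-C\ge6J/k_*$. One step changes $k$ by $O(\delta^2)=o(\gamma)$. So every excursion outside the band begins either at time 1 or within $O(\gamma)$ of $k_*$.

*Excursions above the band.* Here (13) gives $Y_t\ge(1-C\gamma)Y_{t_0}$. Since $\eta_t\le\eta_{t_0}$, we get $k_t\le(1+C\gamma)k_{t_0}$. In particular $k_t\le\max\{1,k_*\}+O(\gamma)<\bar k$. By induction, all times up to $T$ are regular.

*Excursions below the band with $t_0>1$.* Here $Y_{t_0}\le3J\eta_{t_0}/k_*$. Put $\Lambda=\delta^3\sum_{t_0\le i<t}\eta_i/\eta_{t_0}$. The condition on the schedule gives $\eta_t/\eta_{t_0}\ge1-\Lambda$. By (13),
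$$Y_t/Y_{t_0}\le1+C\gamma-2\Lambda\le(1+C\gamma)(1-\Lambda)\le(1+C\gamma)\,\eta_t/\eta_{t_0}.$$
Hence $k_t\ge(1-C\gamma)k_{t_0}$.

*An excursion from time 1.* Below the band we have $Y_t>0$, and above it we have $Y_t\le C\eta_1\le CY_1$. In both cases (13) forces $\sum_{i<t}\eta_i\le CB^{6/5}\|w_1\|^2$. The excursion therefore ends within the burn-in.

After the burn-in, $k_t=k_*+O(\gamma)$. This proves (4), because $\|w\|^2=\omega^2(1+O(\delta^2))$.

**Step 5: the risk.** Sum (11) over $B$ consecutive steps after the burn-in. The left side is $O(\delta^2)$, so Step 2 gives
$$\sum_ik_i(2-k_i)J|\phi_i|^2=\sum_ik_i^2\,\Sigma/B+O(\gamma).$$
Hence $\sum_iJ|\phi_i|^2=k_*\Sigma/(2-k_*)+O(\gamma)=a\mathcal I+O(\gamma)$. Since $\mathcal R=J|\phi|^2+O(\delta^3)$, (5) follows. □

Adding a stabilizer $\epsilon_0\le\eta_T/B$ inside the logarithms changes them by $O(\epsilon_0/\omega^2)=O(1/B)$. This is absorbed in the remainders of Step 1, so the theorem also holds in that case.

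### A.3 Proof of Theorem 4

Let $\varrho=c_0/(1+\beta^2B)$, with $c_0\le1$ to be chosen. Let $\mathcal E_{t_0}$ be the event that, for all $t\ge t_0$ and all $j$,
$$\psi_t\in\Psi,\quad \mathcal R(\theta_t)\le\varrho,\quad |\psi_{t+1}-\psi_t|\le B^{-2},\quad \|w_{j,t+1}-w_{j,t}\|\le B^{-2}\|w_{j,t}\| .$$
These events increase with $t_0$, and their union contains the event in the theorem. We show that $\mathcal E_{t_0}$ has conditional probability at most $1/2$ given the batches before $t_0$. By monotonicity, the same bound then holds given the batches before any later time. Lévy's zero–one law yields $\mathbb P(\mathcal E_{t_0})=0$.

Condition on the batches before $t_0$. We may assume that $\theta_{t_0}$ meets the first two conditions. Modify the run by refusing the first parameter update that would violate any of the four conditions. From then on the parameters stay frozen while the tracker continues. The modified run always satisfies the conditions, and it agrees with the original on $\mathcal E_{t_0}$.

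Below, $O(\cdot)$ denotes a bound in $L^q$ for all sufficiently large $t$. Only finitely many $q$ are needed, and $B_0$ is chosen accordingly. Constants $C$ do not depend on $B$, $c_0$, $\beta$, the schedule or the state at $t_0$.

**Step 1: moments.** For each channel,
$$|p_t|\le(1-\tfrac12\alpha_{\min})|p_{t-1}|+|\bar\zeta|,$$
$$|\ell_t|\le(1-\alpha_{\min})|\ell_{t-1}|+2B^{-2}+\tfrac12\big|\log\big(v+(\bar\zeta-p_t)^2\big)\big|,$$
where $v$ is the batch variance of $\zeta$. The first recursion gives $p_t=O(B^{-1/2})$.

The variable $Bv$ is chi-squared with $B-1$ degrees of freedom, so $v-1=O(B^{-1/2})$ and $1/v=O(1)$. The absolute logarithm above is thus $O(B^{-1/2})$, and its exponential is $O(1)$. Unrolling the second recursion gives $\ell_t=O(B^{-1/2})$ by Minkowski's inequality and $e^{|\ell_t|}=O(1)$ by Hölder's.

It follows that $G_t:=\sum_j\|w_j\|\|\nabla_j\|=O(1)$. For the gain (3), it also follows that $\nu_t^2$ and $S_t$ are $O(1/B)$. Hence $\alpha_t-\alpha_{t-1}=O(\beta)$ by (8). Put $\varsigma=B^{-1}+\beta B^{-1/2}$. Expanding the logarithm gives
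$$\chi_t=\tilde\chi_t+O(\varsigma),\qquad \tilde\chi_t:=(1-\alpha_{t-1})\chi_{t-1}+\alpha_{t-1}\xi_t .$$

**Step 2: the drift.** By Lemma 1, $A_t=\pi_t^\top\nabla_\chi\mathcal L$ with $\pi_t=D(\xi_t-\tilde\chi_t)+O(\varsigma)$. Neither $\pi_t$ nor $\chi_t$ depends on the current label noise. That noise therefore contributes a martingale difference, bounded in $L^2$.

Let $f_\chi$ and $\dot f_\chi$ be the output and its $\chi$-gradient at state $\chi$. The rest of $\nabla_\chi\mathcal L$ is
$$\overline{(f_\chi-f_\theta)\dot f_\chi}+\overline{(f_\theta-f_*)\dot f_\chi}.$$
By (A1) and Step 1, the first term is $K_t\tilde\chi_t+O(\varsigma)$, where $K_t=K(\theta_t)$.

For the second term, put $b_t=\mathbb E_x[(f_{\theta_t}-f_*)\dot f]$, so that $|b_t|\le C\sqrt\varrho$. Cauchy–Schwarz gives
$$\|f_\theta-f_*\|_4^4\le\|f_\theta-f_*\|_2\,\|f_\theta-f_*\|_6^3\le C\sqrt\varrho .$$
Replacing $\dot f_\chi$ by $\dot f$, and then the batch mean by $b_t$, therefore costs at most $C\varrho^{1/8}B^{-1/2}$ in $L^2$.

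Up to the martingale difference, $A_t$ thus equals $(\xi_t-\tilde\chi_t)^\top D(b_t+K_t\tilde\chi_t)$ with an $L^1$ error of at most
$$C\big[\varsigma(\sqrt\varrho+B^{-1/2})+\varrho^{1/8}/B\big]\le\frac CB\big(c_0^{1/8}+B^{-1/2}\big).\tag{14}$$
The last inequality uses $\beta\le c_0$ and $\beta^2B\varrho\le c_0$.

Apply Lemma 2 to the term in $K_t$. For the term in $b_t$, use $\xi_t-\tilde\chi_t=\frac{1-\alpha_{t-1}}{\alpha_{t-1}}(\tilde\chi_t-\chi_{t-1})$. Define
$$Z_t=\frac{1-\alpha_t}{\alpha_t}\,b_{t+1}^\top D\chi_t+c(\alpha_t)\,\chi_t^\top DK_{t+1}\chi_t .$$
Both $b$ and $K$ are Lipschitz in $\theta$ for $\psi\in\Psi$. So replacing $(\alpha_t,\theta_{t+1},\chi_t)$ by $(\alpha_{t-1},\theta_t,\tilde\chi_t)$ changes $Z_t$ by an error that again satisfies (14). We conclude that
$$A_t=\frac{a(\alpha_{t-1})\,\mathcal I(\theta_t)}B+Z_t-Z_{t-1}+M_t+\mathrm{err}_t .\tag{15}$$
Here $M_t$ is a martingale difference, $M_t$ and $Z_t$ are bounded in $L^2$, and $\|\mathrm{err}_t\|_1$ is bounded by (14). For small $c_0$, Lemma 2 gives $\mathcal I(\theta_t)\ge\frac14\operatorname{Var}f_*>0$.

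**Step 3: the norm is finite.** On $\mathcal E_{t_0}$, each channel satisfies
$$\|w_{t+1}\|^2-\|w_t\|^2=-\eta_t\langle P_t,\,w_t+w_{t+1}\rangle .$$
Expand $P_t$ into the terms $\tau^{t-i}(\nabla_i+\lambda w_i)$ for $t_0\le i\le t$, plus the initial momentum. Use
$$\|w_t+w_{t+1}-2w_i\|\le2\big((1+B^{-2})^{t-i+1}-1\big)\|w_i\| .$$
Sum over channels and over $t_0\le t\le T$, and put $\tilde\eta_i=\sum_{t=i}^T\tau^{t-i}\eta_t\ge\eta_i$. The weight-decay term of index $i$ contributes at most $-2\lambda\tilde\eta_i(1-CB^{-2})\|w_i\|^2\le0$. Hence
$$0\le\sum_j\|w_{j,T+1}\|^2\le C'-2\sum_{i=t_0}^T\tilde\eta_i\big(A_i-CB^{-2}G_i\big),\tag{16}$$
where $C'$ is determined at time $t_0$ and does not depend on $T$.

Let $\langle\cdot\rangle_T$ denote the average with weights $\tilde\eta_i$. These weights are deterministic, bounded and nonincreasing in $i$, and their sum diverges as $T\to\infty$. Any fixed initial segment therefore drops out. The average of $M_i$ tends to zero in $L^2$. The average of $Z_i-Z_{i-1}$ tends to zero in $L^1$, by summation by parts.

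For the gain (3), $a(\alpha_i)\ge\alpha_{\min}r/(2\tilde S_i)$ and $\mathbb E\tilde S_i\le Cr$. Markov's and Jensen's inequalities give $\langle a(\alpha_{i-1})\rangle_T\ge1/C$ with probability at least $7/8$. For a fixed gain this bound is immediate. Also with probability at least $7/8$, the average of $|\mathrm{err}_i|+CB^{-2}G_i$ is at most a constant multiple of (14).

Choose $c_0$ small and then $B_0$ large. By (15), for all large $T$,
$$\big\langle A_i-CB^{-2}G_i\big\rangle_T\ge\frac1{CB}$$
with probability at least $1/2$. On $\mathcal E_{t_0}$, however, (16) bounds this average by $C'/(2\sum_i\tilde\eta_i)$, which tends to zero. So $\mathcal E_{t_0}$ has conditional probability at most $1/2$. □

### A.4 Proof of Proposition 5

Since $g=\hat z-y$ and $\Pi\hat z=0$, we have $\nabla=-e^s\,\overline{(\Pi y)x}$. This vector is orthogonal to $w$, so $\|w_t\|$ is nondecreasing. With $v$ the batch variance of $z/\|w_t\|$, convexity gives
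$$e^{4s_t}\le(1-\alpha)e^{4s_{t-1}}+\alpha\|w_1\|^{-4}v^{-2},\qquad \mathbb Ev^{-2}=\frac{B^2}{(B-3)(B-5)}\le5 .$$
Also $\|\nabla\|^2\le e^{2s}\,\overline{\|x\|^2}\;\overline{y^2}$, so $\mathbb E\|\nabla_t\|^2\le C/\|w_1\|^2$. Thus $\sup_t\mathbb E\|w_t\|^2<\infty$, and $\|w_t\|$ converges almost surely to a finite positive limit.

Let $\omega_t=\langle w_t,u_*\rangle$, and let $\varphi_t$ be the angle between $w_t$ and $u_*$. Condition on the past and on the current vector $z$, which together determine $s_t$ and $\Pi$. The part of $u_*^\top x$ independent of $z$ has variance $\sin^2\varphi_t$, and $\Pi$ has rank $B-2$. Therefore
$$\omega_{t+1}-\omega_t=\frac{B-2}B\,\eta_te^{s_t}\sin^2\varphi_t+M_t,$$
where $M_t$ is a martingale difference with $\mathbb EM_t^2\le C\eta_t^2/\|w_1\|^2$.

The series $\sum M_t$ converges and $\omega_t$ is bounded. Hence $\sum\eta_te^{s_t}\sin^2\varphi_t<\infty$, and both $\omega_t$ and $\varphi_t$ converge. By Doob's maximal inequality, $\omega_t\ge\omega_1/2$ for all $t$ with probability at least $1-C\sum\eta_t^2/\omega_1^4$. On this event $\varphi_t\to0$, provided that $\sum\eta_te^{s_t}=\infty$.

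To verify this last condition, convexity gives $e^{-2s_t}\le(1-\alpha)e^{-2s_{t-1}}+\alpha\,\overline{(z-\mu_t)^2}$, so $\sup_t\mathbb Ee^{-s_t}<\infty$. By Fatou's lemma, almost surely
$$\liminf_{T\to\infty}\ \sum_{t\le T}\eta_te^{-s_t}\Big/\sum_{t\le T}\eta_t<\infty .$$
The inequality $\big(\sum_{t\le T}\eta_t\big)^2\le\sum_{t\le T}\eta_te^{s_t}\sum_{t\le T}\eta_te^{-s_t}$ then forces $\sum\eta_te^{s_t}=\infty$. □
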